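# Sharp Tail Conditions for Stability under Local Perturbations and for Uniform Particle Approximation of Nonlinear Filters with Pseudo-Mixing Signals

Claude

*Autonomous unpublished manuscript*

**Abstract:** Le Gland and Oudjane approximate the optimal filter uniformly in time by truncating the likelihood. They assume a pseudo-mixing signal, an observation function whose sublevel sets have uniformly bounded diameter, and the condition $\alpha=o(\varepsilon^4)$ between the tail $\alpha$ of the observation noise and the pseudo-mixing constant $\varepsilon$. We keep the first two assumptions, remove the truncation, and determine how far the third can be weakened. If $\alpha=O(\varepsilon^2)$, then nonanticipating total variation errors bounded by $\delta$ at each step produce a mean error $O(\delta\log\log(1/\delta))$, uniformly in time, and this order is attained. If $\alpha=O(\varepsilon^2\log(e/\varepsilon))$, then the fully adapted particle filter has mean error $O(N^{-1/2}\log^4N)$ on bounded test functions, uniformly in time. Both conditions are sharp over this class of models. If either is relaxed by an arbitrarily slowly growing factor, there is a scalar model in which the corresponding approximation loses the signal, for every $\delta>0$ or for every $N$.

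**Key-words:** nonlinear filter, particle filter, pseudo-mixing, local perturbations, uniform approximation, counterexample.

## 1 Introduction

Under a mixing condition on the signal, the optimal filter forgets its initial condition, and errors made at each step of its recursion do not accumulate: see Del Moral and Guionnet [6], Le Gland and Oudjane [12], and Boyen and Koller [1]. In [11], Le Gland and Oudjane introduced pseudo-mixing signals, which need not be ergodic. By truncating the likelihood at a level $\Delta$, they obtained stability w.r.t. the initial condition and uniform convergence of truncated particle filters. Their argument requires

$$\alpha(\Delta)=o(\varepsilon_\Delta^4),$$

where $\alpha(\Delta)$ is the probability that the observation noise exceeds $\Delta$, and $\varepsilon_\Delta$ is the mixing constant on the truncation set. Oudjane and Rubenthaler [13] and Heine and Crisan [10] also combine truncation with a comparison between the two noises. For stability w.r.t. the initial condition, van Handel [16] and Douc, Gassiat, Landelle and Moulines [7] later showed that such comparisons are unnecessary in broad classes of models.

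Less is known about errors made at every step of the untruncated recursion. The particle results of [8, 17, 18] concern time averages or asymptotic variances, under ergodicity or drift assumptions. Del Moral, Gerber and Jasra [5] obtain the uniform rate $N^{-1/2}$ under Lyapunov conditions, for time-homogeneous potentials. Del Moral and Gerber [4] bound the effect of local errors of size $\delta$ by $O(\delta\log(1/\delta))$, and allow unstable signals. However, they need a compatibility condition on the observation record, and they note that in their examples records generated by the model satisfy it only over finite horizons.

In this paper we show that, for errors made at every step, a comparison between $\alpha$ and $\varepsilon$ cannot be avoided, and we find its exact order. We work under Assumptions A1 and A2 of [11], recalled below, and we average over observations generated by the model.

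- If $\alpha(\Delta)=O(\varepsilon_\Delta^2)$, then nonanticipating local errors bounded by $\delta$ in total variation produce a global error $O(\delta\log\log(1/\delta))$ (Theorem 4.3). The iterated logarithm is needed even under the condition of [11] (Example 4.4).
- If $\alpha(\Delta)=O(\varepsilon_\Delta^2\log(e/\varepsilon_\Delta))$, then the adapted particle filter, without truncation, has uniform error $O(N^{-1/2}\log^4N)$ (Theorem 5.2). For comparison, when $\alpha\asymp\varepsilon^p$, Theorem 7.4 of [11] needs $p>4$ and gives the rate $N^{-(p-4)/(2p+4)}$.
- If either condition is relaxed by any unbounded factor, even uniform convergence without a rate can fail (Theorems 6.1 and 6.2), although the filter still forgets its initial condition exponentially fast.

The two thresholds differ for the following reason. When an approximation has lost the signal, pseudo-mixing returns a small amount of mass to the right place at each step. An arbitrary perturbation can delete this mass every time, whereas random sampling occasionally keeps it.

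Sharpness refers to the class of models: the conditions need not be necessary for an individual model. Divergence of particle systems of fixed size is already known for unstable Gaussian dynamics [2, 5]. The purpose of our examples is to match the positive results.

Section 2 contains the model and the assumptions, and Section 3 the basic estimates. Local perturbations are studied in Section 4, and the particle filter in Section 5. The two counterexamples are built in Section 6.

## 2 Signal and observation model

The signal $\{X_n,\ n\ge0\}$ is a Markov chain on $E=\mathbb R^m$, with initial distribution $\mu_0$ and transition kernel $Q$. The observations are

$$Y_n=h(X_n)+V_n\in\mathbb R^d,\qquad n\ge1,$$

where the $V_n$ are i.i.d. with density $g$, and independent of the signal. We set $\alpha(\Delta)=\mathbb P[|V_1|>\Delta]$ and

$$\Psi_n(x)=g(Y_n-h(x)),\qquad R_n\nu=\Psi_n\,Q\nu,\qquad \bar R_n(\nu)=\frac{R_n\nu}{(R_n\nu)(E)},$$

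where $Q\nu=\int\nu(dx)Q(x,\cdot)$. Compositions from time $k$ to time $n$ are denoted by $R_{n:k}$ and $\bar R_{n:k}$. The optimal filter is $\mu_n=\bar R_{n:1}(\mu_0)$. We write $\|\cdot\|$ for the supremum norm of a function and for the total variation norm of a measure, so two probability distributions are at distance at most $2$.

**Assumption A1** (pseudo-mixing). For every $D\ge D_0$ there is $\varepsilon(D)\in(0,1]$ with the following property. For each compact set $\Gamma$ of diameter at most $D$, there is a finite measure $\lambda_\Gamma$ on $E$ such that

$$\varepsilon(D)\,\lambda_\Gamma\le Q(x,\cdot)\le\lambda_\Gamma/\varepsilon(D),\qquad x\in\Gamma .$$

**Assumption A2.** The set $\{x:|y-h(x)|\le\Delta\}$ is compact, with diameter bounded by a finite number $D(\Delta)\ge D_0$ that does not depend on $y$.

These two assumptions are in force throughout. Put $\varepsilon_\Delta=\varepsilon(D(\Delta))$. Assumption A3 of [11] is $\alpha(\Delta)=o(\varepsilon_\Delta^4)$. It implies the first condition below, which implies the second.

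**Assumption B1.** $\alpha(\Delta)=O(\varepsilon_\Delta^2)$ as $\Delta\to\infty$.

**Assumption B2.** $\alpha(\Delta)=O(\varepsilon_\Delta^2\log(e/\varepsilon_\Delta))$ as $\Delta\to\infty$.

**Example 2.1.** Let $X_{n+1}=f(X_n)+W_n$ and $h(x)=x$, where $f$ is Lipschitz and the i.i.d. variables $W_n$ have density proportional to $(1+|w|)^{-p}$, with $p>m$. Taking for $\lambda_\Gamma$ a multiple of the pointwise infimum of the transition densities over $\Gamma$ gives $\varepsilon_\Delta^2\asymp\Delta^{-p}$. Then B1 reads $\alpha(\Delta)=O(\Delta^{-p})$, whereas A3 reads $\alpha(\Delta)=o(\Delta^{-2p})$.

We denote by $\mathbb P_\nu$ the law of the model when $X_0\sim\nu$, extended linearly to finite measures $\nu$, and we write $\mathbb P_x$ when $\nu=\delta_x$. Under $\mathbb P_\nu$, the density of $Y_{1:n}$ is $(R_{n:1}\nu)(E)$.

By A1, any two measures $Q(x,\cdot)$ are comparable. Hence all the laws $\mathbb P_\nu$ are equivalent on $\sigma(X_k,Y_k:k\ge1)$. In particular, the normalizing constants below are a.s. positive and finite, and "a.s." does not depend on the initial distribution.

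## 3 Domination and one-step estimates

We measure how badly a distribution $\nu$ has lost the signal by

$$Z(\nu,\pi)=\inf\{z\ge1:Q\pi\le z\,Q\nu\},\qquad Z(\nu,x)=Z(\nu,\delta_x).$$

By A1, $Z(\nu,x)$ is finite. By the Markov property,

$$\mathbb P_\pi\le Z(\nu,\pi)\,\mathbb P_\nu\quad\text{on }\sigma(X_k,Y_k:k\ge1).\tag{1}$$

We measure the agreement of a state with the current observation by

$$a_n(x)=\alpha(|Y_n-h(x)|).$$

Under every $\mathbb P_\nu$, the variables $a_n(X_n)=\alpha(|V_n|)$ are independent and uniform on $[0,1]$. Therefore, if $\hat\nu$ is the conditional law under $\mathbb P_\nu$ of $X_1$ given $Y_{1:n}$, for some $n\ge1$, then

$$\mathbb E_\nu[\hat\nu(a_1<t)]\le t,\qquad \mathbb E_\pi[\hat\nu(a_1<t)]\le\min(1,t\,Z(\nu,\pi)).\tag{2}$$

The tail conditions are used only through the next lemma.

**Lemma 3.1.** *Set $\psi(t)=t/K$ under B1, and $\psi(t)=t/(K\log(e/t))$ under B2. There is $K\ge1$ such that, for all $t\in(0,1]$,*

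$$a_n(x)\ge t,\quad a_n(x')\ge t\quad\Longrightarrow\quad Q(x',\cdot)\ge\psi(t)\,Q(x,\cdot).$$

*Consequently, for any probability distribution $\nu$,*

$$Z(\nu,x)\le\frac1{\psi(t)\,\nu(a_n\ge t)}\qquad\text{whenever }a_n(x)\ge t.\tag{3}$$

*Proof of Lemma 3.1.* Let $\Delta$ be the larger of $|Y_n-h(x)|$ and $|Y_n-h(x')|$. Then $\alpha(\Delta)\ge t$ and $Q(x',\cdot)\ge\varepsilon_\Delta^2Q(x,\cdot)$. Suppose that the tail condition holds with constant $K_0\ge1$ for $\Delta\ge\Delta_0$.

If $\Delta<\Delta_0$, both points lie in the sublevel set of level $\Delta_0$, so it suffices to take $K\ge\varepsilon_{\Delta_0}^{-2}$. If $\Delta\ge\Delta_0$, the claim under B1 is immediate. Under B2 we have

$$t\le K_0\,\varepsilon_\Delta^2\log(e/\varepsilon_\Delta)\le K_0\,\varepsilon_\Delta .$$

Thus $\log(e/\varepsilon_\Delta)\le(1+\log K_0)\log(e/t)$, and the claim follows from the first inequality. Integrating over $x'$ gives (3). □

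Until the end of Section 5, $C$ denotes a constant that depends only on $K$, unless stated otherwise. In particular it does not otherwise depend on the dimensions or on $\mu_0$.

The next lemma uses a coupling of the conditional chains, as in [9] and [7].

**Lemma 3.2.** *Under A1 and A2 alone, there are $C<\infty$ and $\rho<1$ such that*

$$\mathbb E_\pi\|\bar R_{n:1}(\nu)-\bar R_{n:1}(\pi)\|\le C\,Z(\nu,\pi)\,\rho^n .$$

*Under B1 or B2, these constants depend only on $K$.*

*Proof of Lemma 3.2.* Let $t_0=2^{-8}$. There is $\kappa\in(0,1)$ such that $Q(x',\cdot)\ge\kappa Q(x,\cdot)$ for all $x,x'\in\{a_k\ge t_0\}$. This follows from A1 and A2 at any level $\Delta$ with $\alpha(\Delta)<t_0$. Under B1 or B2 we can take $\kappa=\psi(t_0)$.

Put $\beta_k(x)=(R_{n:k+1}\delta_x)(E)$, with $\beta_n=1$. Given $Y_{1:n}$, under both $\mathbb P_\nu$ and $\mathbb P_\pi$, the signal is a Markov chain with transitions

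$$M_k(x,dx')=Q(x,dx')\,\Psi_{k+1}(x')\,\beta_{k+1}(x')/\beta_k(x).$$

For $x,x'\in\{a_k\ge t_0\}$ we have $M_k(x',\cdot)\ge\kappa^2M_k(x,\cdot)$. Couple the two conditional chains maximally at each step. The probability that they have not met by time $n$, although both were in $\{a_k\ge t_0\}$ at half or more of the times $k=1,\dots,n-1$, is at most $(1-\kappa^2)^{(n-1)/2}$.

If there are fewer such times, one of the chains is outside $\{a_k\ge t_0\}$ more than $(n-1)/4$ times. For the signal, this event has probability at most $2^{n-1}t_0^{(n-1)/4}=2^{-(n-1)}$ under either law. Averaging over the observations and using (1), we obtain the bound

$$2(1-\kappa^2)^{(n-1)/2}+2(1+Z(\nu,\pi))\,2^{-(n-1)}.\qquad\Box$$

We now examine one step. Suppose that $Z=Z(\nu,\pi)<\infty$, and work under $\mathbb P_\pi$. Write

$$a=a_1,\qquad\nu^+=\bar R_1(\nu),\qquad\pi^+=\bar R_1(\pi),\qquad w=\frac{(R_1\pi)(E)}{Z\,(R_1\nu)(E)} .$$

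Then $w\in(0,1]$, and

$$\nu^+\ge w\,\pi^+,\qquad \mathbb E_\pi\Big[\frac{\nu^+(a<t)}{w}\Big]=Z\,\mathbb E_\nu[\nu^+(a<t)]\le tZ.\tag{4}$$

Both positive results rest on (4). When $w$ is large, $\nu^+$ contains a substantial part of the true posterior. When $w$ is small, the second estimate improves on (2).

**Proposition 3.3.** *Assume B1 or B2. Let $\nu'$ be one of the following.*

*(a) A probability distribution depending on $Y_1$, with $\|\nu'-\nu^+\|\le\delta\le1/2$. In this case put $\eta_0=2\delta$.*

*(b) The empirical distribution of $N\ge2$ points which, given $(X_1,Y_1)$, are i.i.d. with law $\nu^+$. In this case put $\eta_0=1/N$.*

*Then $Z'=Z(\nu',X_1)$ satisfies, for all $t\in(0,1]$,*

$$\mathbb P_\pi[Z'>8/\psi(t)]\le35\,t\,\max(\sqrt Z,\eta_0Z).$$

*Proof of Proposition 3.3.* Let $\eta=\max(Z^{-1/2},\eta_0)\le1$ and $s=t/\eta$. We may assume $s\le1$, since otherwise the bound exceeds one. Define

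$$\mathcal A=\{\nu'(a\ge t)<1/2,\ \ \nu'(a\ge s)<\eta/8\},\qquad \mathcal G=\{\pi^+(a\ge s)\ge1/2\}.$$

Since $\eta\psi(s)\ge\psi(t)$, estimate (3) shows that $Z'\le8/\psi(t)$ on $\mathcal A^c\cap\{a(X_1)\ge s\}$. Moreover $\mathbb P_\pi[a(X_1)<s]\le s$, and $\mathbb P_\pi[\mathcal G^c]\le2s$ by (2). We claim that, on $\mathcal G$,

$$\mathbb P_\pi[\mathcal A\mid Y_1]\le32\,\frac\eta w\,\nu^+(a<t).\tag{5}$$

In case (a), if $w\ge\eta$ then $\nu'(a\ge s)\ge w/2-\delta/2\ge\eta/4$. Hence $\mathcal A$ forces both $w<\eta$ and $\nu^+(a<t)\ge1/4$, which gives (5).

In case (b), we have $\mathbf 1_{\mathcal A}\le2\nu'(a<t)\,\mathbf 1_{\{\nu'(a\ge s)<\eta/8\}}$. Singling out one sample point gives

$$\mathbb P_\pi[\mathcal A\mid Y_1]\le2\,\nu^+(a<t)\,\mathbb P[B<N\eta/8\mid Y_1],$$

where $B$ is binomial with parameters $N-1$ and $\nu^+(a\ge s)\ge w/2$. Its mean is at least $Nw/4$. If $w\ge\eta$, Chebyshev's inequality bounds the last probability by $16/(Nw)\le16\eta/w$. If $w<\eta$, the bound $16\eta/w$ is trivial. This proves (5).

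By (4) and (5), the probability to be estimated is at most $3t/\eta+32\eta tZ$. □

## 4 Stability of the optimal filter w.r.t. local perturbations

Stability w.r.t. local perturbations is defined in [11, Definition 3.5]. We study its averaged version.

**Definition 4.1.** A *$\delta$-perturbed filter started from $\nu$* is a sequence of probability distributions $\mu'_n$, each a measurable function of $Y_{1:n}$, such that $\mu'_0=\nu$ and

$$\|\mu'_n-\bar R_n(\mu'_{n-1})\|\le\delta\quad\text{a.s., for all }n\ge1 .$$

Additional randomness, independent of the signal and observations, can be included by conditioning on it. The next result says that a perturbed filter recovers quickly from a large error.

**Proposition 4.2.** *Assume B1. There is $\delta_0>0$, depending only on $K$, such that for each $\delta\le\delta_0$ there is an integer $T\le C\log\log(1/\delta)$ with the following property. If $Z(\nu,x)\le\delta^{-3}$, then every $\delta$-perturbed filter started from $\nu$ satisfies*

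$$\mathbb E_x\|\mu'_T-\bar R_{T:1}(\delta_x)\|\le1/4 .$$

**Theorem 4.3.** *If Assumptions A1, A2 and B1 hold, then for $0<\delta\le e^{-e}$, every $\delta$-perturbed filter started from $\mu_0$ satisfies*

$$\sup_{n\ge0}\mathbb E\|\mu_n-\mu'_n\|\le C\,\delta\log\log(1/\delta).$$

*Proof of Proposition 4.2.* We first show that any $\delta$-perturbed filter started from $\nu$ satisfies

$$\mathbb E_\nu\|\mu'_n-\bar R_{n:1}(\nu)\|\le2n\delta.\tag{6}$$

Let $\Lambda_n$ be the law of $(Y_{1:n},X_n)$ under $\mathbb P_\nu$. Let $P'_n$ be the law on observation records with density $\prod_{k\le n}(R_k\mu'_{k-1})(E)$, which is absolutely continuous w.r.t. the law of $Y_{1:n}$. Put $\Lambda'_n=P'_n(dy_{1:n})\,\mu'_n(dx)$.

One step of the model is a Markov kernel. It maps $\Lambda_{n-1}$ to $\Lambda_n$, and maps $\Lambda'_{n-1}$ to $P'_n(dy_{1:n})\,\bar R_n(\mu'_{n-1})(dx)$, which is within $\delta$ of $\Lambda'_n$. By induction $\|\Lambda_n-\Lambda'_n\|\le n\delta$. Replacing $P'_n$ in $\Lambda'_n$ by the first marginal of $\Lambda_n$ costs at most another $n\delta$. This gives (6).

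Next, work under $\mathbb P_\pi$. Put $Z_0=Z(\nu,\pi)$, $Z_n=Z(\mu'_n,X_n)$ for $n\ge1$, and $b_n=\mathbb E_\pi\sqrt{Z_n}$. Let $\mathcal F_n$ denote the whole past up to time $n\ge1$, including the signal, and let $\mathcal F_0$ be trivial. Proposition 3.3 with $t=8K/z$ gives

$$\mathbb P_\pi[Z_{n+1}>z\mid\mathcal F_n]\le280K\max(\sqrt{Z_n},2\delta Z_n)/z,$$

a bound which is trivial when $t>1$. Integrating this tail and using Jensen's inequality,

$$b_{n+1}\le c\,(\sqrt{b_n}+\sqrt\delta\,b_n),\qquad c=2\sqrt{560K}.$$

Let $H=(2c)^3$, and take $\delta$ so small that $H\le\delta^{-3/2}$. If $b_n\le\delta^{-3/2}$, then $b_{n+1}\le H^{1/3}b_n^{2/3}\le\delta^{-3/2}$. Therefore

$$b_n\le H\,b_0^{(2/3)^n}\quad\text{for all }n,\qquad\text{provided }Z_0\le\delta^{-3}.\tag{7}$$

In particular, $b_{n_1}\le2H$ for some $1\le n_1\le C\log\log(1/\delta)$ that depends only on $\delta$.

Now take $\pi=\delta_x$ and $T=n_1+n_2$. Conditionally on $\mathcal F_{n_1}$, apply (1), (6) and Lemma 3.2. This gives

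$$\mathbb E_x\|\mu'_T-\bar R_{T:n_1+1}(\delta_{X_{n_1}})\|\le\mathbb E_x\min\big(2,\,Z_{n_1}(2n_2\delta+C\rho^{n_2})\big)\le2H\sqrt{2(2n_2\delta+C\rho^{n_2})}.$$

Choose $n_2$, and then $\delta_0$, so that the right-hand side is at most $1/8$. The same bound applies to the sequence $\bar R_{n:1}(\delta_x)$, for which $Z_0=1$. The triangle inequality concludes the proof. □

*Proof of Theorem 4.3.* We may assume $\delta\le\min(\delta_0,1/(2K))$. Put $e_n=\|\mu_n-\mu'_n\|$. Fix $k\ge1$, and define the exceptional set

$$\mathcal B=\{x:\max(Z(\mu_k,x),Z(\mu'_k,x))>\delta^{-3}\}.$$

We first bound its mass. Let $S=(\mu_k+\mu'_k)(a_k<\delta^2)$. By (2), and by (7) with $Z_0=1$,

$$\mathbb ES\le\delta^2+\delta/2+\mathbb E\min(1,\delta^2Z_{k-1})\le(1+H)\delta .$$

If $S\le1/2$, then (3) shows that $\mathcal B\subset\{a_k<\delta^2\}$. So in all cases

$$(\mu_k+\mu'_k)(\mathcal B)\le4S.\tag{8}$$

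Condition on $Y_{1:k}$ and restart the clock at $k$. Write

$$\sigma=\mu_k\wedge\mu'_k,\qquad\mu_k=\sigma+r,\qquad\mu'_k=\sigma+r',$$

where $r$ and $r'$ both have mass $e_k/2$. The future observations have law $\mathbb P_\sigma+\mathbb P_r$. Let $\Phi=\bar R_{k+T:k+1}$.

For $x\notin\mathcal B$, Proposition 4.2 compares both $\mu'_{k+T}$ and $\mu_{k+T}$ with $\Phi(\delta_x)$. Hence

$$\mathbb E_r[e_{k+T}]\le e_k/4+2\mu_k(\mathcal B).\tag{9}$$

Since $\mathbb P_\sigma\le\mathbb P_{\mu'_k}$, estimate (6) gives

$$\mathbb E_\sigma[e_{k+T}]\le2T\delta+\mathbb E_\sigma\|\Phi(\mu'_k)-\Phi(\sigma)\|+\mathbb E_\sigma\|\Phi(\mu_k)-\Phi(\sigma)\|.\tag{10}$$

If $\sigma=0$, there is nothing to estimate here. Otherwise, let $p(\nu)=(R_{k+T:k+1}\nu)(E)$. Linearity of the unnormalized recursion gives

$$p(\sigma)\,[\Phi(\mu'_k)-\Phi(\sigma)]=\int r'(dx)\,p(\delta_x)\,[\Phi(\delta_x)-\Phi(\mu'_k)].$$

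Take norms, and integrate over the future observations w.r.t. Lebesgue measure. Proposition 4.2 then yields

$$\mathbb E_\sigma\|\Phi(\mu'_k)-\Phi(\sigma)\|\le\int r'(dx)\,\mathbb E_x\|\Phi(\delta_x)-\Phi(\mu'_k)\|\le e_k/8+2\mu'_k(\mathcal B).$$

In the same way, the last term of (10) is at most $e_k/8+2\mu_k(\mathcal B)$. Adding (9) and (10), and using (8), we obtain

$$\mathbb Ee_{k+T}\le\tfrac12\,\mathbb Ee_k+2T\delta+16(1+H)\delta .$$

By (6), $\mathbb Ee_k\le2T\delta$ for $k\le T$. Hence $\sup_n\mathbb Ee_n\le CT\delta$. □

The linear bound $C\delta$ required in [11, Definition 3.5] can fail even under A3, as we now show.

**Example 4.4 (the iterated logarithm is needed).** Let $X_0=0$ and

$$X_{n+1}=X_n/40+W_n,\qquad Y_n=X_n+V_n,$$

where $W_n$ has density $2e^{-4|w|}$ and $V_n$ has density $\frac12e^{-|v|}$. We can take $\varepsilon(D)=e^{-D/20}$ and $D(\Delta)=2\Delta$. Since $\alpha(\Delta)=e^{-\Delta}$, Assumption A3 holds. We claim that there is $c>0$ such that, for every small $\delta$, some $\delta$-perturbed filter started from $\mu_0$ satisfies

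$$\limsup_{n\to\infty}\mathbb E\|\mu_n-\mu'_n\|\ge c\,\delta\log\log(1/\delta).$$

Let $\nu_n$ be the exact filter started from $\delta_x$, and let $x_n=40^{-n}x$. For every observation record,

$$\langle\nu_n,e^{|\cdot-x_n|}\rangle\le3.\tag{11}$$

Indeed, $\log\Psi_{n+1}$ is $1$-Lipschitz. So by Jensen's inequality and induction, the left-hand side at time $n+1$ is at most

$$\langle Q\nu_n,e^{2|\cdot-x_{n+1}|}\rangle\,\langle Q\nu_n,e^{|\cdot-x_{n+1}|}\rangle\le2\cdot\tfrac43\cdot3^{3/40}<3 .$$

Put $x_*=\sqrt{\log(1/\delta)}$ and $T=\lfloor\log(x_*/6)/\log40\rfloor$. Suppose that $\mu'_{n_0}=\mu_{n_0}$. During a block of $T$ steps, set

$$\mu'_n=(1-\delta/2)\,\bar R_n(\mu'_{n-1})+(\delta/2)\,\delta_{x_*}.$$

Then $\mu'_{n_0+k}=(\mu_{n_0+k}+O_k\chi_k)/(1+O_k)$, where $\chi_k$ is a mixture of filters started from $\delta_{x_*}$ fewer than $T$ steps earlier. The odds $O_k$ satisfy $O_0=0$ and

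$$L_kO_{k-1}+\delta/2\le O_k\le2L_kO_{k-1}+\delta .$$

Here $L_1=1$, and for $k\ge2$, $L_k$ is the ratio of the predictive densities of $Y_{n_0+k}$ under $\chi_{k-1}$ and under $\mu_{n_0+k-1}$. Its conditional mean given the past observations is one. Hence $\mathbb E[O_T\mid Y_{1:n_0}]\ge T\delta/2$.

By (11), we also have

$$L_k\le\langle Q\chi_{k-1},e^{|\cdot|}\rangle\,\langle Q\mu_{n_0+k-1},e^{|\cdot|}\rangle\le16e^{x_*}.$$

So $O_T\le T\delta(32e^{x_*})^T\le1$ for small $\delta$. Since $40^{-T}x_*\ge6$, (11) shows that $\chi_T((-\infty,3])$ and $\mu_{n_0+T}((3,\infty))$ are both at most $3e^{-3}$. Thus $\|\chi_T-\mu_{n_0+T}\|\ge1$, and the conditional mean error at the end of the block is at least $T\delta/4$.

After a block, follow the exact recursion until it comes within $\delta$ of $\mu_n$, and then reset $\mu'_n=\mu_n$. By Lemma 3.2, applied conditionally on the signal and observations at the end of the block, the reset occurs a.s. We can therefore choose deterministic starting times for infinitely many blocks, such that at each of them the reset has occurred with probability at least $1/2$. A block is skipped if the reset has not occurred. The upper limit of the mean error is then at least $T\delta/8$, which proves the claim.

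## 5 Uniform particle approximation without truncation

Let $S^N(\nu)$ denote the empirical distribution of $N$ independent points with law $\nu$. The fully adapted particle filter [15] is

$$\mu_0^N=\mu_0,\qquad\mu_n^N=S^N(\bar R_n(\mu_{n-1}^N)).$$

This is the adapted algorithm of [11, Section 7] with the truncation removed. As in that paper, we assume that the sampling is exact.

Put $\ell=\log N$, $Z_0=1$ and $Z_n=Z(\mu_n^N,X_n)$ for $n\ge1$. The $\sigma$-field $\mathcal F_n$ now also contains the particles up to time $n$.

**Proposition 5.1.** *Assume B2, and let $N$ exceed a constant depending only on $K$. Then for all $n$,*

$$\mathbb P[Z_n>z]\le C\ell^3/z,\qquad1\le z\le N.$$

**Theorem 5.2.** *If Assumptions A1, A2 and B2 hold, then for all $N\ge2$,*

$$\sup_{n\ge0}\ \sup_{\|\phi\|\le1}\mathbb E|\langle\mu_n-\mu_n^N,\phi\rangle|\le C\,\frac{\log^4N}{\sqrt N}.$$

We do not claim that the power of the logarithm is optimal. In both proofs we use

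$$\tau(z)=8K\log(ez)/z,\qquad z\ge1 .$$

If $\tau(z)\le1$, then $8/\psi(\tau(z))\le z$.

*Proof of Proposition 5.1.* Under B2, Proposition 3.3 gives no contraction when $Z_n$ is very large. We first treat this range separately.

*Step 1: a drift estimate.* Use the notation of Proposition 3.3(b), and suppose that $u=\log Z\ge2\ell$. We show that, for large $N$,

$$\mathbb E_\pi[(\log Z')^2]\le(u-1)^2.\tag{12}$$

Put $U=\log Z'-u\ge-u$ and $f(v)=v+v^2/(2u)$. The function $f$ is increasing on $[-u,\infty)$, and $(\log Z')^2=u^2+2uf(U)$. It is therefore enough to prove $\mathbb E_\pi f(U)\le-1$.

For $v\ge-3$, let $t=\tau(e^{u+v})$ and $\eta=e^{v/2}/(Mu)$, where $M$ is a constant chosen below. For large $N$ we have $t\le1$ and $\eta e^u\ge1$. By (3), the event $\{U>v\}$ requires $a(X_1)<t$ or $\nu'(a<t)>1/2$. Splitting according to whether $w>\eta$, and using (4), we get

$$\mathbb P_\pi[U>v]\le\mathbb P_\pi[w>\eta]+t+2\eta te^u\le\mathbb P_\pi[\zeta>v]+\frac{24K}{M}(2+|v|)e^{-v/2},$$

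where $\zeta=2\log(Muw)$.

Choose $M$, depending only on $K$, so that the last term multiplied by $1+|v|$ has integral at most one over $[-3,\infty)$. For large $N$ we have $\zeta\le u$. Since $f'(v)\le1+|v|$ everywhere, and $f'(v)\le2$ for $v\le u$,

$$\mathbb E_\pi(f(U)-f(-3))^+=\int_{-3}^\infty f'(v)\,\mathbb P_\pi[U>v]\,dv\le1+2\,\mathbb E_\pi(\zeta+3)^+ .$$

For large $N$ we also have

$$(\zeta+3)^+\le\min(10Muw,\,2\log(5Mu))\le\frac u{120}\min(1,Nw).$$

Hence

$$\mathbb E_\pi(f(U)-f(-3))^+\le1+\frac u{60}\,\mathbb E_\pi\min(1,Nw).\tag{13}$$

The last term is offset by the chance that a single particle finds the signal. Let $s=e^{-u/4}$, and let $\mathcal R$ be the event that $X_1$ and at least one particle lie in $\{a\ge s\}$. On $\mathcal R$, for large $N$, estimate (3) gives

$$\log Z'\le\ell+u/4+\log(K(1+u/4))\le7u/8 .$$

So on $\mathcal R$ we have $f(-3)-f(U)\ge-3+15u/128\ge u/10$.

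The event $\{\pi^+(a\ge s)\ge1/2\}$ has probability at least $1-2s$. On it, by (4) and conditional independence,

$$\mathbb P_\pi[\mathcal R\mid Y_1]\ge\tfrac12(1-e^{-Nw/2})\ge\tfrac16\min(1,Nw).$$

Therefore

$$\mathbb E_\pi(f(-3)-f(U))^+\ge\frac u{60}\big(\mathbb E_\pi\min(1,Nw)-2s\big).\tag{14}$$

By (13) and (14), $\mathbb E_\pi f(U)\le f(-3)+1+us/30\le-1$ for large $N$. This proves (12).

*Step 2: excursions above $N^2$.* We use a last-exit decomposition, a standard way of turning drift into time-uniform bounds (see for example [14]). On $\{Z_k\le N^2\}$, Proposition 3.3 gives

$$\mathbb P[Z_{k+1}>z\mid\mathcal F_k]\le C\sqrt{Z_k}\,\log(ez)/z,\qquad z\ge1.\tag{15}$$

Let $u_k=\log Z_k$ and $\mathcal E_k=\{Z_k\le N^2<Z_{k+1}\}$. From (15),

$$\mathbb P[\mathcal E_k]\le C\ell/N,\qquad\mathbb E[u_{k+1}^2\,\mathbf 1_{\mathcal E_k}]\le C\ell^3/N .$$

By (12) and Minkowski's inequality, the sequence

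$$(u_{k+1+j}+j)^2\,\mathbf 1_{\{Z_{k+1},\dots,Z_{k+1+j}>N^2\}},\qquad j\ge0,$$

is a supermartingale. So, given $\mathcal F_{k+1}$, the excursion lasts $j$ more steps with probability at most $u_{k+1}^2/j^2$. Summing over the last $k<n$ with $Z_k\le N^2$, we obtain

$$\mathbb P[Z_n>N^2]\le\frac CN\Big(\ell+\sum_{j\ge1}\min(\ell,\ell^3/j^2)\Big)\le\frac{C\ell^2}N.\tag{16}$$

*Step 3: the range below $N^2$.* Let $b_n=\mathbb E[\sqrt{Z_n}\,\mathbf 1_{\{Z_n\le N^2\}}]$. The right-hand side of (15) is at most $C\sqrt{Z_k}\,z^{-3/4}$. Integrating this tail, and using Jensen's inequality and (16),

$$b_{n+1}\le Cb_n^{2/3}+N\,\mathbb P[Z_n>N^2]\le\tfrac12b_n+C\ell^2 .$$

Hence $b_n\le C\ell^2$ for all $n$. One more application of (15) and (16) proves the proposition. □

*Proof of Theorem 5.2.* We may assume that $N$ is large. Integrating the bound of Proposition 5.1 gives

$$\mathbb E\min(1,tZ_k)\le C\ell^4t,\qquad t\ge1/N.\tag{17}$$

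We use the usual telescoping sum [6, 12]. Fix $1\le k\le n$, and let $\nu=\bar R_k(\mu_{k-1}^N)$ and $\Phi=\bar R_{n:k+1}$. The contribution of the sampling at time $k$ is

$$d_k=\langle\Phi(\mu_k^N)-\Phi(\nu),\phi\rangle=\frac{\langle\mu_k^N,W\tilde\phi\rangle}{\langle\mu_k^N,W\rangle},$$

where

$$W(x)=\frac{(R_{n:k+1}\delta_x)(E)}{(R_{n:k+1}\nu)(E)}\le Z(\nu,x),\qquad\tilde\phi(x)=\langle\Phi(\delta_x)-\Phi(\nu),\phi\rangle .$$

Since $\langle\nu,W\rangle=1$, $\langle\nu,W\tilde\phi\rangle=0$ and $|d_k|\le2$,

$$|d_k|\le|\langle\mu_k^N-\nu,W\tilde\phi\rangle|+|\langle\mu_k^N-\nu,2W\rangle| .$$

Given $Y_{1:n}$ and the earlier particles, the particles at time $k$ are i.i.d. with law $\nu$. As in Chatterjee and Diaconis [3], we split each test function according to the size of $W$. We use the variance on $\{W\le N\}$ and the first moment on $\{W>N\}$. With $\hat\nu=W\nu$, this gives

$$\mathbb E|d_k|\le12\,\big(\mathbb E\langle\hat\nu,\min(1,W/N)\rangle\big)^{1/2}.\tag{18}$$

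For $1\le z\le N$ and $t=\tau(z)\le1$, estimate (3) implies

$$\hat\nu(W>z)\le\hat\nu(a_k<t)+2\nu(a_k<t).$$

In the model started from $\mu_{k-1}^N$ at time $k-1$, the measures $\hat\nu$ and $\nu$ are the laws of $X_k$ given $Y_{k:n}$ and given $Y_k$, respectively. So (2) applies to both, conditionally on $\mathcal F_{k-1}$. With (17), we get $\mathbb E\hat\nu(W>z)\le C\ell^5/z$. This bound is trivial if $\tau(z)>1$. Integrating over $z$ and using (18),

$$\mathbb E|d_k|\le C\ell^3/\sqrt N .$$

Let $T=\lceil2\ell/\log(1/\rho)\rceil$. If $n\le T$, summing over $k$ proves the theorem. Otherwise put $j=n-T$. The last $T$ contributions total at most $C\ell^4/\sqrt N$, and it remains to bound

$$\mathbb E\|\bar R_{n:j+1}(\mu_j^N)-\bar R_{n:j+1}(\mu_j)\|.\tag{19}$$

We have $\mathbb P[Z_j>N]\le C\ell^3/N$. By (2) and (3), we also have $\mathbb P[Z(\mu_j,X_j)>N]\le3\tau(N)$. Outside these two events, condition on $\mathcal F_j$ and compare both filters in (19) with $\bar R_{n:j+1}(\delta_{X_j})$ by Lemma 3.2. Thus (19) is at most $C\ell^3/N+CN\rho^T\le C\ell^3/N$. □

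## 6 Optimality of the tail conditions

Let $\omega:[1,\infty)\to[1,\infty)$ be any nondecreasing unbounded function.

**Theorem 6.1.** *There is a model on $\mathbb R$ with $h(x)=x$, satisfying A1, A2 and*

$$\alpha(\Delta)=o\big(\varepsilon_\Delta^2\,\omega(1/\varepsilon_\Delta)\big),$$

*such that for every $\delta>0$, some $\delta$-perturbed filter started from $\mu_0$ satisfies*

$$\lim_{n\to\infty}\mathbb E\|\mu_n-\mu'_n\|=2 .$$

**Theorem 6.2.** *There is a model on $\mathbb R$ with $h(x)=x$ and $\sup_n\mathbb EX_n^2<\infty$, satisfying A1, A2 and*

$$\alpha(\Delta)=o\big(\varepsilon_\Delta^2\log(e/\varepsilon_\Delta)\,\omega(1/\varepsilon_\Delta)\big),$$

*such that for every $N\ge1$, the fully adapted particle filter satisfies*

$$\lim_{n\to\infty}\ \sup_{\|\phi\|\le1}\mathbb E|\langle\mu_n-\mu_n^N,\phi\rangle|=2 .$$

Lemma 3.2 applies to both models. The failures therefore occur in spite of exponential forgetting.

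The two models use the same type of kernel, with values in the integers. Below, $c$ and $C$ are positive constants that do not depend on the indices, on $\Delta$ or on $N$.

Take integers $z_0=0$, $z_1\ge4$ and $z_{j+1}\ge4z_j$. Partition $\mathbb R$ into

$$I_0=(-\infty,z_1/2),\qquad I_j=[z_j/2,z_{j+1}/2),\quad j\ge1 .$$

Given probability distributions $P_j$, set

$$Q(x,\cdot)=\sum_{j\ge0}q_j(x)P_j,\qquad q_j(x)=\frac{(1+\operatorname{dist}(x,I_j))^{-3}}{\sum_i(1+\operatorname{dist}(x,I_i))^{-3}} .$$

Every interval has length at least one, so the denominator lies in $[1,4]$. Hence $q_j(x)\ge\frac14(1+D)^{-3}q_j(x')$ whenever $|x-x'|\le D$. It follows that A1 holds with

$$\varepsilon^2(D)=\tfrac14(1+D)^{-3},\qquad\lambda_\Gamma=\frac1{\varepsilon(D)}\sum_j\Big(\inf_\Gamma q_j\Big)P_j .$$

Assumption A2 holds with $D(\Delta)=2\Delta$. Thus $\varepsilon_\Delta^2\asymp\Delta^{-3}$ and $1/\varepsilon_\Delta\ge\Delta$. From the position of $z_j$ in $I_j$, we also have

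$$q_j(z_j)\ge\tfrac14,\qquad c\,z_{\max(i,j)}^{-3}\le q_i(z_j)\le C\,z_{\max(i,j)}^{-3}\quad(i\ne j).\tag{20}$$

In both models $X_0=0$. We write $V^0$ for an independent variable, uniform on $[-\frac12,\frac12)$.

*Proof of Theorem 6.1.* Inductively for $j\ge1$, put $b_j=2^j(1+z_{j-1})$, choose an integer $t_j\ge4(1+z_{j-1})$ with $\omega(t_j)\ge j\,b_j^3$, and set

$$z_j=b_jt_j,\qquad p_j=t_j^{-3}.$$

Take $P_j=\delta_{z_j}$ for all $j\ge0$. Let $G_j$ be independent integer variables, with $\mathbb P[G_j=l]$ proportional to $p_j^{|l|}$ for $l\in\mathbb Z$. The observation noise has the law of

$$V=V^0+\sum_{j\ge1}z_jG_j .$$

Since $\mathbb P[G_j\ne0]\le2p_j$, the sum has a.s. finitely many nonzero terms.

*The tail condition.* The $L^3$ norm of $z_jG_j$ is at most $Cb_j$, and $b_{j+1}\ge2b_j$. For $t_j\le\Delta<t_{j+1}$, apply the inequalities of Minkowski and Markov to $V^0+\sum_{i\le j}z_iG_i$. This gives

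$$\alpha(\Delta)\le\sum_{i>j}2p_i+Cb_j^3\Delta^{-3}\le C\,\omega(\Delta)\,\Delta^{-3}/j,$$

as required.

*The perturbed filter.* Shifting $G_j$ by one changes its probabilities by a factor of at most $1/p_j$. Hence $g(y-z_j)\le g(y)/p_j$. In particular, $g(Y_n)>0$ a.s.

Let $\nu$ be a probability distribution on $B_J=\{z_0,\dots,z_J\}$. By (20),

$$(R_n\nu)(\{0\})\ge c\,(1+z_J)^{-3}g(Y_n),\qquad(R_n\nu)(\{z_j\})\le C\,b_j^{-3}g(Y_n)\quad(j>J).$$

Since $b_j\ge2^j(1+z_J)$ for $j>J$, we get $\bar R_n(\nu)(B_J^c)\le C8^{-J}$. Choose $J$ so that this is at most $\delta/2$, and define $\mu'_n$ by conditioning $\bar R_n(\mu'_{n-1})$ on $B_J$. This is a $\delta$-perturbed filter that stays on $B_J$ forever.

*The signal leaves $B_J$.* The signal is irreducible on $\{z_j:j\ge0\}$. Suppose that it had an invariant probability distribution $(\pi_j)$. By (20), the balance equation at $z_j$, for $j\ge1$, would give

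$$c\,\pi_0z_j^{-3}\le\pi_j(1-q_j(z_j))\le C\,j\,z_j^{-3}\pi_j .$$

Then $\pi_j\ge c\,\pi_0/j$, which is not summable. So the signal is not positive recurrent, and

$$\mathbb E\mu_n(B_J)=\mathbb P[X_n\in B_J]\longrightarrow0 .$$

Since $\|\mu_n-\mu'_n\|\ge2(1-\mu_n(B_J))$, the theorem follows. □

*Proof of Theorem 6.2.* Take $z_j=4^j$ for $j\ge1$. Let $P_0$ be the point mass at $0$, and let

$$P_j=\tfrac1{32}\,\delta_{z_{j+1}}+\tfrac{31}{32}\,\delta_{-z_j},\qquad j\ge1 .$$

Put $\gamma_1=1$ and $\gamma_{j+1}=\min(2\gamma_j,\sqrt{\omega(z_j)})$. This sequence is nondecreasing and tends to infinity. The observation noise has the law of $V^0-S$, where $S$ is a nonnegative integer variable with

$$\mathbb P[S=0]=c_0,\qquad\mathbb P[S=z_{j+1}-y]=c_0\,\frac{j\gamma_j}{z_j^3(1+y^2)}\quad(j\ge1,\ y\in\mathbb Z,\ |y|<z_j).$$

Here $c_0$ is a normalizing constant. The values indexed by $j$ lie in the disjoint intervals $(3z_j,5z_j)$.

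The idea is that the signal usually returns from $z_j$ through $-z_j$. Particles stranded at $z_j$ cannot use this route while the observations are near the origin, because $S$ is nonnegative.

*The tail condition and the moments.* For $j\ge2$ and $z_j\le\Delta<z_{j+1}$,

$$\alpha(\Delta)\le C\sum_{i\ge j-1}i\gamma_iz_i^{-3}\le Cj\gamma_jz_j^{-3}\le C\Delta^{-3}\log\Delta\,\sqrt{\omega(\Delta)} .$$

This is the required tail condition. Since $\gamma_j\le2^j$, we also have $\mathbb ES^2<\infty$.

The signal takes its values in $\{0\}\cup\{\pm z_j:j\ge1\}$. For $x$ in this set, $q_i(x)\le Cz_i^{-3}$ whenever $i\ge1$ and $z_i\ne x$. Hence $\sum_iq_i(x)z_i^2\le(x^+)^2+C$, and

$$\mathbb E[(X_{n+1}^+)^2\mid X_n]\le\tfrac12(X_n^+)^2+C,\qquad\mathbb E[X_{n+1}^2\mid X_n]\le2(X_n^+)^2+C .$$

So $X_n$ and the rounded observation $y_n=X_n-S_n$ are bounded in $L^2$. For integers $x$, the likelihood $\Psi_n(x)$ is the probability mass function of $S$ evaluated at $x-y_n$. In particular, $\sum_{x\in\mathbb Z}\Psi_n(x)=1$.

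*Stranded particles climb.* Suppose that all particles are at $z_j$, $j\ge1$, at time $n-1$, and that $|y_n|<z_j$. Consider

$$R_n\delta_{z_j}=\sum_iq_i(z_j)\,\Psi_nP_i .$$

The term $i=j$ gives no mass to $-z_j$, and gives mass at least $c\,j\gamma_jz_j^{-3}/(1+y_n^2)$ to $z_{j+1}$. The other terms have total mass at most $Cz_j^{-3}$, by (20) and because the $P_i$ have disjoint supports. Therefore all particles move to $z_{j+1}$ with conditional probability at least

$$\exp\Big(-CN\,\frac{1+y_n^2}{j\gamma_j}\Big).\tag{21}$$

*The mean return time is infinite.* The signal and the particles together form a time-homogeneous Markov chain on a countable set. It starts from the state $o$ in which all of them are at $0$. For any $J\ge2$, it moves with positive probability to the state in which the signal is at $0$ and all particles are at $z_J$. Restart the clock there.

For $J$ large, Chebyshev's inequality shows that with probability at least $3/4$,

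$$|y_k|<z_{J+k-1}\quad\text{for all }k\ge1 .$$

For each $n$, Markov's inequality shows that with probability at least $3/4$,

$$\sum_{k=1}^n\frac{1+y_k^2}{(J+k-1)\gamma_{J+k-1}}\le C\sum_{k=1}^n\frac1{k\gamma_k}=o(\log n).$$

Condition on the observations, and multiply the bounds (21). For fixed $N$, the particles climb for $n$ consecutive steps with probability at least $\frac12n^{-o(1)}$. This is not summable, so the mean return time to $o$ is infinite. Consequently, the probability that the chain is at $o$ at time $n$ tends to zero.

*Conclusion.* Suppose that $X_n$ and at least one particle lie in $[-A,A]$. The event $\{X_{n+1}=0,\ S_{n+1}=0\}$ then has conditional probability bounded below in terms of $A$. On this event, $R_{n+1}\mu_n^N$ has total mass at most one, and its mass at $0$ is bounded below in terms of $A$ and $N$. So the chain moves to $o$ with a probability bounded below uniformly in $n$. It follows that, for every $A>0$,

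$$\mathbb P\big[\,|X_n|\le A,\ \mu_n^N([-A,A])>0\,\big]\longrightarrow0 .$$

Apply this with arbitrarily large intervals, and use the tightness of $X_n$. We get $\mathbb E\mu_n^N([-A,A])\to0$ for every $A$. On the other hand,

$$\mathbb E\mu_n([-A,A])=\mathbb P[|X_n|\le A]\ge1-C/A^2 .$$

Take $\phi=2\cdot\mathbf 1_{[-A,A]}-1$. Letting $n\to\infty$ and then $A\to\infty$ proves the theorem. □
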